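\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\def\C{\mathcal{C}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\lclosure}{\textsf{lclosure}}
\newcommand{\dch}{\mathit{dChase}}
\newcommand{\zip}{\mathbin{\bowtie}}

\title{Query Answering over Context Acyclic Quad-Systems:\\
A Simpler Proof of the Tight Bounds using Shuffles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A quad-system consists of RDF triples placed in contexts, together with
forall-existential bridge rules between the contexts. Joseph, Kuper and Serafini
showed that conjunctive query entailment over \emph{context acyclic}
quad-systems is PTIME-complete in data complexity and 2EXPTIME-complete in
combined complexity. We give a simpler proof in the same setting: local inference
is by Horn rules, takes polynomial time, invents no values and, for the lower
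bounds, derives only built-in properties from data without built-in names.
The hard part, 2EXPTIME-hardness, was proved by ordering doubly exponentially many
blank nodes and filling in a computation table over that order. We use one blank
node for a whole tape of an alternating machine, and read a pair of tapes as
their perfect shuffle. A single rule scheme then shifts every tape by one cell.
The bridge rules need no order, no table and no inertia axioms.
\end{abstract}

\section{Introduction}

RDF data is often stored as \emph{quads} $c\colon(s,p,o)$, where $c$ names the
context in which the triple $(s,p,o)$ is asserted. A query can then combine
several contexts. If $c_1$ and $c_2$ hold the catalogues of two libraries, the
books by Calvino that both of them own are the answers to
\[
c_1\colon(x,\mathrm{author},\mathrm{Calvino})\ \wedge\
c_2\colon(x,\mathrm{author},\mathrm{Calvino}).
\]
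\emph{Bridge rules}~\cite{DDL} carry knowledge from some contexts to others.
When they may also create blank nodes, query answering is undecidable.
Joseph, Kuper and Serafini~\cite{JKS} regain decidability by requiring that no
context in which blank nodes are created depends on itself. Their main theorem
\cite[Theorem~2]{JKS} says that query entailment over these \emph{context
acyclic} quad-systems is PTIME-complete in data complexity and 2EXPTIME-complete
in combined complexity.

The longest part of the proof is the 2EXPTIME lower bound, which follows
Cal\`{\i}, Gottlob and Pieris~\cite{CGP}. Forming all pairs $n$ times over gives
$2^{2^n}$ elements. These are ordered lexicographically and used as time points
and tape cells. Further rules write the initial tape, move the head, and copy the
untouched cells from each time point to the next.

In this paper, we reprove the theorem. We keep its setting, in which reasoning
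inside a context is a polynomial-time Horn closure that invents no values. For
hardness, that closure must also be harmless on data without built-in names.
Both conditions are spelled out in section~\ref{sec:quads}. The contributions
are the following:
\begin{enumerate}
\item We prove 2EXPTIME-hardness without building an order. An element obtained
by $n$ rounds of pairing is already a word of length $2^n$, so it can serve as
the tape of an alternating exponential-space machine. We let the pair $(x,y)$
stand for the word with $x$ in the odd positions and $y$ in the even positions.
Shifting this word by one cell gives $(y,x')$, where $x'$ is the shift of $x$.
This is one bridge rule, and a step of the machine is one shift.
\item We obtain both upper bounds from a single count of Skolem terms, in place
of the analysis of levels, saturation and chase iterations in~\cite{JKS}. This
is the usual argument for weakly acyclic rules, applied to contexts.
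\end{enumerate}
We use no lemma of~\cite{JKS}. From complexity theory we take two textbook facts:
path systems are PTIME-complete, and alternating exponential space contains
2EXPTIME. The short proof of the latter is recalled in the appendix.

Sections~\ref{sec:quads} and~\ref{sec:query} give the definitions and the chase.
Section~\ref{sec:acyclic} proves the theorem. Earlier work is discussed in
section~\ref{sec:related}, and section~\ref{sec:conclusion} concludes.

\section{Contextualized Quad-Systems}\label{sec:quads}

A \emph{constant} is a URI, a blank node or a literal. A \emph{triple} consists of
three constants, and a \emph{graph} is a set of triples. A \emph{quad}
$c\colon(s,p,o)$ is a triple labeled by a URI $c$, its \emph{context}. In a triple
or quad \emph{pattern}, each of $s$, $o$ and the \emph{predicate} $p$ may also be
a variable.

\paragraph{Bridge rules (BRs)} A BR is a universally quantified implication
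\[
\mathit{body}(\vec x,\vec z)\ \rightarrow\ \exists\vec y\ \mathit{head}(\vec x,\vec y),
\]
whose body and head are conjunctions of quad patterns without blank nodes, and
in which every variable of $\vec x$ occurs in the body. We also allow the head
$\bot$ (false).

\begin{definition}[Quad-System]
A \emph{quad-system} $QS_\C=\langle Q_\C,R\rangle$ over a finite set $\C$ of
contexts consists of a finite set $Q_\C$ of quads and a finite set $R$ of BRs.
\end{definition}
We write $\|\cdot\|$ for the number of symbols in an expression.

\paragraph{Semantics} Constants denote the same thing in all contexts, and each
context obeys a fixed \emph{local semantics}, given by inference rules.
\begin{description}
\item[(S1)] The local semantics is axiomatized by Horn rules over triple
patterns, possibly with head $\bot$. Each term in the head of such a rule occurs
in its body or belongs to a fixed finite vocabulary. The closure $\lclosure(G)$
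of a finite graph $G$ under these rules is computable in polynomial time.
\end{description}
A quad-system is thus a first-order theory with one ternary relation per context.
Its axioms are $Q_\C$, $R$, and a copy of the local rules for each context, and
$\models$ denotes entailment from this theory.

This is the setting of~\cite{JKS}, which requires a rule-based polynomial closure,
takes the chase under these rules as a universal model, and relies on the closure
adding no new values. The journal version \cite[Sections~2 and~3.1]{JKMS} makes
the last condition and the copies of the local rules explicit.

A lower bound needs one more condition, since a local semantics could, for
instance, make every graph inconsistent. It is left tacit in~\cite{JKS}. Call a
constant \emph{ordinary} if it is a blank node or a URI outside the built-in
(RDF, RDFS, OWL and datatype) vocabulary.
\begin{description}
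\item[(S2)] If all constants of $G$ are ordinary, then $\lclosure(G)$ does not
contain $\bot$, and no triple in $\lclosure(G)\setminus G$ has an ordinary
predicate.
\end{description}
Both conditions hold for the rule sets of the four local semantics named
in~\cite{JKS}: Simple, RDF, RDFS~\cite{Hayes} and
OWL-Horst~\cite{Horst}.\footnote{As always when a finite closure is wanted, the
axiomatic triples about \texttt{rdf:\_1}, \texttt{rdf:\_2}, \dots\ are restricted
to those relevant to the input.} About ordinary constants, they add to such a
graph only \texttt{rdf:type} triples and reflexive instances of built-in
properties.

\section{Query Answering on Quad-Systems}\label{sec:query}

A \emph{contextualized conjunctive query} (CCQ) is a conjunction of quad patterns
over $\C$, some of whose variables are existentially quantified. After
substituting a candidate answer, we may assume that it has no free variables.
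\emph{CCQ entailment} asks whether $QS_\C\models CQ$. For \emph{combined
complexity}, the input consists of $Q_\C$, $R$ and $CQ$. For \emph{data
complexity}, $R$ and $CQ$ are fixed. (In~\cite{JKS} the schema triples are fixed as
well. Our upper bound does not need this, and our lower bound uses no schema
triples.)

\paragraph{dChase of a Quad-System} In each BR $r$, replace each existential
variable $y$ by a Skolem term $f^r_y(\vec x)$. Ground Skolem terms are treated as
fresh blank nodes. The \emph{distributed chase} $\dch(QS_\C)$ is the least set that
contains $Q_\C$ and is closed under the skolemized BRs and, in every context,
under the local rules.

\begin{lemma}\label{lem:chase}
Under (S1), $QS_\C\models CQ$ iff $\dch(QS_\C)$ contains $\bot$ or a ground
instance of $CQ$.
\end{lemma}
\begin{proof}
Skolemization does not change the consequences in the original signature. Every
member of the dChase is true in every model of the skolemized theory. If $\bot$
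is not a member, the dChase is itself a Herbrand model of that theory. \qed
\end{proof}

Call a quad-system or a CCQ \emph{plain} if all its constants are ordinary and no
variable occurs as a predicate. All our reductions are plain, so the next lemma
lets us disregard local inference in them.

\begin{lemma}\label{lem:plain}
Under (S1) and (S2), if $QS_\C$ and $CQ$ are plain, then Lemma~\ref{lem:chase}
also holds with the closure $H$ of $Q_\C$ under the skolemized BRs alone in place
of the dChase.
\end{lemma}
\begin{proof}
All constants of $H$ are ordinary. By (S2), closing its contexts locally adds only
quads whose predicates are not ordinary. These match no pattern of a BR, so the
result is the dChase. They match no pattern of $CQ$ either. \qed
\end{proof}

\section{Context Acyclic Quad-Systems: Tight Bounds}\label{sec:acyclic}

A context $c$ is a \emph{triple generating context} (TGC) if some head pattern
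$c\colon(s,p,o)$ contains an existential variable. The \emph{context dependency
graph} has the nodes $\C$ and, for every BR, an edge from each context of its body
to each context of its head. A quad-system is \emph{context acyclic}~\cite{JKS}
if no cycle of this graph passes through a TGC. A loop counts as a cycle.

\subsection{Membership in PTIME and 2EXPTIME}

\begin{lemma}\label{lem:upper}
Under (S1), CCQ entailment over context acyclic quad-systems can be decided by
forward chaining, in PTIME for data complexity and in 2EXPTIME for combined
complexity.
\end{lemma}
\begin{proof}
Let $k=\max(1,\|R\|)$. Let $h(c)\le k$ be the number of TGCs from which $c$ is
reachable, counting $c$ itself if it is a TGC. For an edge from $c$ to $c'$ we
have $h(c)\le h(c')$. If $c'$ is a TGC, the inequality is strict, because $c'$
cannot reach $c$.

By induction on derivations, every term in context $c$ of the dChase has Skolem
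nesting depth at most $h(c)$. Indeed, a term that a rule puts into $c$ either is
a constant of depth $0$, or is copied from the body, or is a Skolem function
applied to terms of the body. The last case arises only for a BR, and only if $c$
is a TGC.

Let $t\ge2$ be one more than the number of contexts, Skolem functions, and
constants of the input and of the fixed vocabulary. A Skolem function has at most
$k$ arguments, so a term of depth at most $k$ has at most $(k+1)^k$ symbols in
prefix notation. Hence the dChase has at most
\[
T=t^{(k+1)^k}
\]
terms and at most $tT^3$ quads.

Apply all BRs and then $\lclosure$ in every context, and repeat until $\bot$
appears or nothing changes. There are at most $tT^3+1$ rounds. Each round tries at
most $T^k$ assignments per BR and closes at most $t$ graphs of at most $T^3$
triples. Finally, try the at most $T^{\|CQ\|}$ assignments for $CQ$. By
Lemma~\ref{lem:chase} this decides entailment. Apart from reading the input, it
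takes time $T^{\bigO(k+\|CQ\|)}$. For an input of size $N$ we have $t=\bigO(N)$. So
the time is polynomial in $N$ if $R$ and $CQ$ are fixed, and is
$2^{2^{\bigO(N\log N)}}$ in general. \qed
\end{proof}

\subsection{PTIME-Hardness of CCQ Entailment}

From now on, all names are ordinary URIs. We write $c\colon P(x,y)$ for
$c\colon(x,P,y)$, and $c\colon P(x)$ for $c\colon(x,P,x)$. The first reduction is
essentially the one from Horn satisfiability in~\cite{JKS}.

\begin{lemma}\label{lem:ptime}
Under (S1) and (S2), CCQ entailment over context acyclic quad-systems is
PTIME-hard in data complexity.
\end{lemma}
\begin{proof}
It is PTIME-complete to decide whether a propositional atom $g$ follows from a
set of atoms and clauses $a_1\wedge a_2\rightarrow a_3$ (path
systems~\cite{Cook}). Take the quad $c\colon G(g)$, a quad $c\colon A(a)$ for each
given atom $a$, and quads $c\colon P_i(\kappa,a_i)$, $i=1,2,3$, for each clause
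$\kappa$. The only BR is
\[
c\colon P_1(z,x_1),\ c\colon P_2(z,x_2),\ c\colon P_3(z,x_3),\
c\colon A(x_1),\ c\colon A(x_2)\ \rightarrow\ c\colon A(x_3).
\]
There is no TGC, and the BR derives $c\colon A(a)$ exactly for the atoms $a$ that
follow. By Lemma~\ref{lem:plain}, the fixed query
$\exists x\ c\colon G(x)\wedge c\colon A(x)$ is entailed iff $g$ follows. \qed
\end{proof}

\subsection{2EXPTIME-Hardness of CCQ Entailment}

\paragraph{Shifts and shuffles} Let $\Sigma$ be a finite alphabet and
$a,b\in\Sigma$. For words $u,v$ of the same length, the equation
\[
ub=av
\]
says that $v$ is a \emph{shift} of $u$: the letter $b$ enters on the right and $a$
drops out on the left. The \emph{shuffle} of $x,y\in\Sigma^\ell$ is
$x\zip y=x_1y_1x_2y_2\cdots x_\ell y_\ell$. Every word of length $2\ell$ is a
shuffle in exactly one way. For $x,y,x',y'\in\Sigma^\ell$,
\begin{equation}\label{eq:key}
(x\zip y)\,b=a\,(y'\zip x')\quad\Longleftrightarrow\quad
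xb=ax'\ \text{ and }\ y=y'.
\end{equation}
To see this, compare the odd columns and the even columns of
\[
\begin{array}{cccccccc}
x_1\ &y_1\ &x_2\ &y_2\ &\cdots\ &x_\ell\ &y_\ell\ &b\\[2pt]
a\ &y'_1\ &x'_1\ &y'_2\ &\cdots\ &x'_{\ell-1}\ &y'_\ell\ &x'_\ell
\end{array}
\]

\begin{example}
Shifting $5$ into $1234=13\zip24$ gives $2345=24\zip35$. The two halves change
places, and only one of them is shifted.
\end{example}

\paragraph{Generating the tapes} Given $n$, we keep the words of length $2^i$ in a
context $c_i$, and their shifts in a context $d_i$, for $0\le i\le n$. The initial
quads are
\[
c_0\colon W(a)\quad\text{and}\quad d_0\colon S_{ab}(a,b)\qquad(a,b\in\Sigma).
\]
Let $Z_i(x,y,u)$ abbreviate
$c_i\colon\mathit{odd}(u,x)\wedge c_i\colon\mathit{even}(u,y)$. For $0\le i<n$ and
$a,b\in\Sigma$, take the BRs
\begin{align}
c_i\colon W(x),\ c_i\colon W(y)\ &\rightarrow\
 \exists u\ c_{i+1}\colon W(u),\ Z_{i+1}(x,y,u),\label{r:pair}
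\end{align}
\begin{align}
d_i\colon S_{ab}(x,x'),\ Z_{i+1}(x,y,u),\ Z_{i+1}(y,x',v)\ &\rightarrow\
 d_{i+1}\colon S_{ab}(u,v).\label{r:shift}
\end{align}

\begin{lemma}\label{lem:shift}
For $0\le i\le n$, the terms $u$ for which these BRs derive $c_i\colon W(u)$ can be
identified with the words in $\Sigma^{2^i}$, in such a way that
$d_i\colon S_{ab}(u,v)$ is derived iff $u,v\in\Sigma^{2^i}$ and $ub=av$.
\end{lemma}
\begin{proof}
For $i=0$ this describes the initial quads. Suppose that it holds for $i<n$. Only
(\ref{r:pair}) writes to $c_{i+1}$, and it creates one Skolem term for each pair
$x,y\in\Sigma^{2^i}$. Identify this term with $x\zip y$. This is a bijection onto
$\Sigma^{2^{i+1}}$, and $Z_{i+1}(x,y,u)$ is derived exactly when $u=x\zip y$. Only
(\ref{r:shift}) writes to $d_{i+1}$. It derives $S_{ab}(u,v)$ exactly when
$u=x\zip y$ and $v=y\zip x'$ for some $x,y,x'\in\Sigma^{2^i}$ with $xb=ax'$. By
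(\ref{eq:key}), this means $ub=av$. \qed
\end{proof}

\paragraph{Alternating machines} An \emph{alternating Turing machine} (ATM) has one
tape over an alphabet $\Sigma$ with blank $\Box$, and each of its states is either
existential or universal. For a state $q$ and a scanned letter $a$, it has a set
$\delta(q,a)$ of \emph{moves} $(q',b,\pm1)$: enter $q'$, write $b$, and go right or
left. The \emph{accepting} configurations form the least set that contains an
existential configuration whenever it contains some successor, and a universal
configuration whenever it contains all successors. In particular, a universal
configuration without moves is accepting. An input is accepted if its initial
configuration is accepting.

\begin{proposition}[Chandra, Kozen and Stockmeyer~\cite{CKS}]\label{prop:cks}
For every language in 2EXPTIME, there are a polynomial $p$ and an ATM that accepts
the language and, on input $w$, never leaves the first $2^{p(|w|)}$ cells of its
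tape.
\end{proposition}

\begin{lemma}\label{lem:hard}
Under (S1) and (S2), CCQ entailment over context acyclic quad-systems is
2EXPTIME-hard in combined complexity.
\end{lemma}
\begin{proof}
Fix an ATM as in Proposition~\ref{prop:cks}. Given $w$, add $\bigO(|w|)$ states that
first write $w$ and return the head. The resulting machine $M$ starts on the blank
tape in a state $q_0$, and stays within the first $2^n$ cells, where
$n=p(|w|)+|w|$. We have to decide whether it accepts.

The behavior of $M$ does not change if we bend the first $2^n+1$ cells into a
ring. Describe a configuration as $(q,a,u)$, where $q$ is the state, $a$ is the
scanned letter, and $u\in\Sigma^{2^n}$ is the rest of the ring, read rightwards
from the head. A move that enters $q'$ and writes $b$ leads to $(q',e,v)$, where
the letter $e$ and the word $v$ are uniquely determined by
\begin{equation}\label{eq:step}
ub=ev\quad\text{(right move)},\qquad\qquad ve=bu\quad\text{(left move)}.
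\end{equation}
So a step of $M$ is a shift, read forwards or backwards.

We add one context $c_M$ to the quad-system of Lemma~\ref{lem:shift}. In it,
$A_{qa}(u)$ will say that $(q,a,u)$ is accepting, and $B_\tau(u)$ that the move
$\tau$ leads from $u$ to an accepting configuration.

\smallskip\noindent\emph{Transitions.} For each move $\tau$ of $M$ and each
$e\in\Sigma$, take
\begin{align}
d_n\colon S_{eb}(u,v),\ c_M\colon A_{q'e}(v)\ &\rightarrow\ c_M\colon B_\tau(u)
 &&\text{if }\tau=(q',b,+1),\label{r:right}\\
d_n\colon S_{be}(v,u),\ c_M\colon A_{q'e}(v)\ &\rightarrow\ c_M\colon B_\tau(u)
 &&\text{if }\tau=(q',b,-1).\label{r:left}
\end{align}

\noindent\emph{Acceptance.} For each state $q$ and each $a\in\Sigma$, take
\begin{equation}\label{r:accept}
c_n\colon W(u)\ \wedge\ \bigwedge_{\tau\in X}c_M\colon B_\tau(u)\ \rightarrow\
c_M\colon A_{qa}(u),
\end{equation}
where $X=\delta(q,a)$ if $q$ is universal, and $X$ ranges over the one-element
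subsets of $\delta(q,a)$ if $q$ is existential.

\smallskip\noindent\emph{Correctness.} The new BRs write only to $c_M$, so
Lemma~\ref{lem:shift} still applies. By that lemma and (\ref{eq:step}), the BRs
(\ref{r:right}) and (\ref{r:left}) derive $B_\tau(u)$ exactly when $A_{q'e}(v)$ is
derived for the configuration $(q',e,v)$ to which $\tau$ leads from $u$. The
instances of (\ref{r:accept}) are therefore precisely the clauses in the inductive
definition of acceptance. Hence $c_M\colon A_{qa}(u)$ is derived iff $(q,a,u)$ is
accepting. Finally, $u\Box=\Box u$ holds iff every letter of $u$ is $\Box$. By
Lemma~\ref{lem:plain}, $M$ accepts iff the quad-system entails
\[
\exists u\ \ d_n\colon S_{\Box\Box}(u,u)\ \wedge\ c_M\colon A_{q_0\Box}(u).
\]

The TGCs are $c_1,\dots,c_n$. Apart from the loop at $c_M$, every edge of the
dependency graph goes forwards in the list $c_0,\dots,c_n,d_0,\dots,d_n,c_M$. So the
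quad-system is context acyclic.\footnote{In the reduction of~\cite{JKS}, the rules
for the order and for the machine both read and write contexts in which blank
nodes are created. Taken literally, this puts loops on TGCs. Separate contexts,
as used here, repair that reduction too.} It has $\bigO(n+|w|)$ BRs, each with a
bounded number of patterns, and can be written down from $w$ in logarithmic
space. \qed
\end{proof}

Lemmas~\ref{lem:upper}, \ref{lem:ptime} and~\ref{lem:hard} together give the
theorem of Joseph, Kuper and Serafini.

\begin{theorem}\label{thm:main}
For any local semantics satisfying (S1) and (S2), CCQ entailment over context
acyclic quad-systems is (i) PTIME-complete in data complexity, and
(ii) 2EXPTIME-complete in combined complexity. The upper bounds need only (S1).
\end{theorem}

\section{Related Work}\label{sec:related}

\paragraph{Contexts and quad-systems} Bridge rules between ontologies were studied
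by Borgida and Serafini~\cite{DDL}. Quad-systems, the dChase, context acyclicity
and Theorem~\ref{thm:main} are due to Joseph et al.~\cite{JKS}. The same authors,
with Mossakowski~\cite{JKMS}, later obtained the same complexities for their safe,
msafe and csafe classes.

\paragraph{$\forall\exists$ rules and acyclicity} The function $h$ in
Lemma~\ref{lem:upper} plays the part of the rank of a position in weak acyclicity,
due to Fagin et al.~\cite{FKMP}. Counting the terms of bounded depth in the Skolem
chase~\cite{Marnette} is standard, see for instance~\cite{KR}, and we claim no new
idea there. The pairing rule (\ref{r:pair}) is that of Cal\`{\i} et
al.~\cite{CGP}. Their method of generating a long chain and running a machine
along it is also used in~\cite{KR,JKS}, and more recently by Urbani et
al.~\cite{UKE} and by Hanisch and Kr\"otzsch~\cite{HK}. The latter explicitly view
the generated elements as words, with pairing as concatenation. Alternation is a
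customary starting point for lower bounds on guarded rules, as in Cal\`{\i},
Gottlob and Kifer~\cite{CGK}.

\paragraph{Words as nested pairs} Koch~\cite{Koch} encodes tapes of exponential
length as nested pairs in his lower bounds for nonrecursive queries on complex
values. There, the cells changed by a step are found by descending through the
pairs. Describing a tape from the point of view of the head is folklore. The fact
that rotating a shuffle swaps its halves and rotates one of them is well known in
parallel and functional programming; it is how rotation is defined on Misra's
powerlists~\cite{Misra}. What we add is the use of this identity, in the form
(\ref{eq:key}), as a bridge rule that replaces the order and the computation
table. We are not aware of an earlier proof along these lines.

\section{Summary and Conclusion}\label{sec:conclusion}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
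\hline
Purpose & \ Reduction of~\cite{JKS}\ & \ This paper\ \\
\hline
Creating the elements & 1 & 1\\
Relating the elements & 7 (order) & 1 (shift)\\
Initial configuration & 3 & 0\\
Transitions & 2 & 2\\
Inertia, one letter per cell & 3 & 0\\
Acceptance & 2 & 1\\
\hline
Total & 18 & 5\\
\hline
\end{tabular}
\medskip
\caption{Displayed rule schemes in the two proofs of 2EXPTIME-hardness. The
reduction of~\cite{JKS} starts from a deterministic machine with its input. Ours
starts from an alternating machine with the input built into its states.}
\label{tab:compare}
\end{table}

We have reproved the tight bounds for CCQ entailment over context acyclic
quad-systems, for every local semantics satisfying (S1) and (S2).
Table~\ref{tab:compare} compares the two 2EXPTIME-hardness reductions. Ours never
names a tape cell or a time point, so it has nothing to order. The shared variable
$y$ in (\ref{r:shift}) preserves the untouched cells, and the blank tape is
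recognized by the equation $u\Box=\Box u$. The only combinatorial fact to be
checked is (\ref{eq:key}).

\appendix
\section{Proofs of Section~\ref{sec:acyclic}}

For completeness, we recall the classical argument of~\cite{CKS}.

\begin{proof}[Proposition~\ref{prop:cks}]
Let a deterministic machine with one two-way infinite tape decide the language
within $m=2^{2^{r(|w|)}}$ steps, for a polynomial $r$, and let it stay put once it
has halted. Let $\gamma(i,j)$ be the letter in cell $j$ after $i$ steps, together
with the state if the head is there. For a fixed function $F$ on a finite set,
\[
\gamma(i+1,j)=F\bigl(\gamma(i,j-1),\,\gamma(i,j),\,\gamma(i,j+1)\bigr).
\]
An ATM checks a claim $\gamma(i,j)=g$ as follows. If $i=0$, it consults $w$.
Otherwise it guesses $g_{-1},g_0,g_1$ with $F(g_{-1},g_0,g_1)=g$, chooses
$\epsilon\in\{-1,0,1\}$ universally, and replaces the claim by
$\gamma(i-1,j+\epsilon)=g_\epsilon$. By induction on $i$, it accepts exactly the
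true claims. It begins by guessing a claim $\gamma(m,j)=g$ in which $|j|\le m$ and
$g$ carries the accepting state. It stores only $w$ and two binary integers of
absolute value at most $2m$, so $\bigO(|w|+2^{r(|w|)})$ cells of one tape
suffice. \qed
\end{proof}

\end{document}
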